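\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{assN}{Assumption N}
\newtheorem*{assA}{Assumption A$_n$}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Xn}{X^{[n]}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}

\title{The Exact Worst Case for Realizations of\\ Conditioned Gaussian Random Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Winkle, Steinwart, and Haasdonk showed that a decay rate for the posterior covariance of a Banach space valued Gaussian random variable yields a high-probability bound for the error of the posterior mean. We determine the best possible conclusion from their hypothesis. The error is dominated, for all sample sizes at once, by an explicit functional of a $\chi^2$ random walk. Equality holds for a process on $[0,1]$ observed at points, unless the functional has infinite mean, in which case no rate holds at all. We also find the exact worst-case mean square error when neither Gaussianity nor nested observations are assumed. In $L^p$, $1\le p<\infty$, we obtain bounds with sharp leading constants, which for $p>1$ give faster rates at critical decay. For polynomial decay, the universal constant is attained precisely in the spaces of trivial type.
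\end{abstract}

\section{Introduction}

Kriging reconstructs an unknown function from finitely many linear observations, and it is a standard method in spatial statistics, computer experiments, and machine learning \cite{RW}. Its accuracy is usually reported through the posterior variance, which can be computed before any data are collected. The decay of this variance is well understood. Rates for greedy designs are given in \cite{SH,WSHgreedy}, and a recent comparison with optimal linear information can be found in \cite{NPU}.

The posterior variance controls one functional of the error at a time, whereas one often needs the norm of the error. Winkle, Steinwart, and Haasdonk \cite{WSH} connected the two for a Gaussian random variable $X$ in a separable Banach space $E$. Suppose that $d_j$ functionals are added in step $j$, after which the posterior covariance has operator norm at most $c_j$. Their main result \cite[Theorem 3.1]{WSH} states that the posterior mean $\Xn$ satisfies
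\begin{equation}\label{eq:WSH}
\|X-\Xn\|_E^2\le 5\max\{1,\tau\}\Big(\sum_{j>n}a_j(c_{j-1}-c_j)\Big)\Big(\sum_{j>n}\frac{d_j}{a_j}\Big)
\end{equation}
with probability at least $1-\e^{-\tau}$, for increasing weights $(a_j)$ subject to summability conditions.

In this paper we replace \eqref{eq:WSH} by the exact answer. We identify the largest error distribution that is compatible with the hypothesis, and we characterize the sequences $(c_j)$, $(d_j)$ for which any rate holds. We obtain the confidence radius $R_n+\sqrt{2c_n\tau}$, where $R_n$ is explicit and neither coefficient can be lowered. This radius remains valid for designs that are not nested, and $R_n$ is exactly the worst root mean square error among all square integrable random variables.

We then ask what can be gained when $E$ is known. If $c_{j+1}/c_j\to1$ or $d_j\to\infty$, we compute the worst-case error up to a factor $1+o(1)$ in all infinite-dimensional $L^p$ spaces and in all spaces of trivial type. For $d_j=1$ and $c_j=(j+1)^{-\alpha}$ with $\alpha>1$, it is asymptotic to $\kappa\, n^{(1-\alpha)/2}$, where
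\[
\kappa=\begin{cases}
2\sqrt\alpha/(\alpha-1) & \text{in } C([0,1]^d) \text{ and } L^1,\\[2pt]
\big(\frac{\alpha p}{2-p}\big)^{1/p-1/2}\big(\frac{2}{p(\alpha-1)}\big)^{1/p} & \text{in } L^p,\ 1<p<2,\\[2pt]
1/\sqrt{\alpha-1} & \text{in } L^p,\ 2\le p<\infty.
\end{cases}
\]
In particular, the polynomial exponent found in \cite{WSH} cannot be improved.

The closest classical results come from operator theory. Pietsch \cite{Pietsch} bounded the $2$-summing norm by a weighted sum of Weyl numbers. Together with Gaussian concentration, this gives for $d_j=1$ a radius $C\sum_{k\ge1}\sqrt{c_{n+k-1}/k}+\sqrt{2c_n\tau}$. Refinements under type assumptions, again up to constants, belong to the theory of $\gamma$-radonifying operators, cf.\ \cite{Kuehn}. We therefore claim no novelty for these orders of magnitude or for the additive dependence on $\sqrt\tau$. Our contribution is the solution of the extremal problems. It also yields the best constant in Pietsch's inequality, which is the Copson--de Bruijn constant \cite{deBruijn,JU}.

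For point evaluations of a stationary process whose spectral density has a moment of positive order, Wang, Tuo, and Wu \cite{WTW} proved a bound of order $\sqrt{c_n\ln(1/c_n)}$. For Mat\'ern kernels this is better than any bound that uses only $(c_j)$ and $(d_j)$, including ours. We show that stationarity alone does not produce such a gain.

The weights in \eqref{eq:WSH} are fixed in advance and refer to an orthogonal decomposition that requires nested designs. To obtain the exact law, we optimize separately for each realization. To dispense with nestedness and to use the geometry of $E$, we write the error as the trace of a matrix and show that the posterior variances control the tails of its singular values.

Section \ref{sec:prelim} fixes the notation, Section \ref{sec:results} states the results, and Section \ref{sec:examples} applies them. The proofs are in Section \ref{sec:proofs}, except for two computations with sequences, which are in Appendix \ref{sec:appendix}.

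\section{Preliminaries}\label{sec:prelim}

Let $(\Omega,\mathcal A,\mu)$ be a probability space and $E$ a real separable Banach space with dual $E'$ and dual unit ball $B_{E'}$. Euclidean norms are written $|\cdot|$, and $a_n\sim b_n$ means $a_n/b_n\to1$. Throughout, $(c_j)_{j\ge0}$ is a positive nonincreasing null sequence and $(d_j)_{j\ge1}$ is a sequence of positive integers. When $n\ge0$ is fixed, we write $D_k:=d_{n+1}+\dots+d_k$ for $k\ge n$, so that $D_n=0$.

\subsection*{Kriging}

Let $X\in L^2(\mu,E)$. Subtracting the mean does not change the kriging error, so we always take $X$ centered. Let $G$ be the closure of $\{e'(X):e'\in E'\}$ in $L^2(\mu)$, and define $u:G\to E$ by $ug:=\E(gX)$. Its adjoint is $u'e'=e'(X)$, and $\cov(X)=uu'$.

A \emph{design} is a finite subset of $E'$. Given designs $\Lambda_k$, let $V_k:=\operatorname{span}u'(\Lambda_k)$ and let $Q_k$ be the orthogonal projection of $G$ onto $V_k^\perp$. The kriging predictor is $X^{[k]}:=\sum_i\xi_i\,u\xi_i$, where $(\xi_i)$ is an orthonormal basis (ONB) of $V_k$. We have $e'(X-X^{[k]})=Q_ku'e'$, and hence
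\[
\cov(X-X^{[k]})=\cov(X)-\cov(X^{[k]})=uQ_ku'.
\]
The hypothesis on the posterior covariance is
\begin{equation}\label{eq:cov}
\|\cov(X)-\cov(X^{[k]})\|_{E'\to E}=\|uQ_k\|^2\le c_k .
\end{equation}

\subsection*{Gaussian Random Variables}

If $X$ is Gaussian, then $X^{[k]}$ is the conditional expectation of $X$ given $(e'(X))_{e'\in\Lambda_k}$. Every ONB $(\xi_i)$ of $G$ consists of independent standard normal variables, and $X=\sum_i\xi_i\,u\xi_i$ almost surely and in $L^q(\mu,E)$ for all $q<\infty$, see \cite{Bogachev,LT}. A centered Gaussian $Z$ with $\|\cov(Z)\|\le c$ satisfies, for $\tau\ge0$,
\begin{equation}\label{eq:conc}
\begin{aligned}
\mu\big(\|Z\|>\E\|Z\|+\sqrt{2c\tau}\big)&\le\tfrac12\e^{-\tau},\\
\mu\big(\|Z\|<\E\|Z\|-\sqrt{2c\tau}\big)&\le\e^{-\tau}.
\end{aligned}
\end{equation}
These are the Gaussian concentration inequalities \cite{Ledoux}. The factor $\frac12$ comes from isoperimetry and the fact that the median of $\|Z\|$ is at most its mean \cite{Kwapien}.

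\subsection*{Type}

The space $E$ has type $p\in[1,2]$ if there is a constant $T_p$ such that $\E\|\sum_iY_i\|^p\le T_p^p\sum_i\E\|Y_i\|^p$ for all finite families of independent symmetric $Y_i\in L^p(\mu,E)$. Let $p_E$ be the supremum of these $p$. The type is called trivial if $p_E=1$, as is the case for $C([0,1]^d)$. An infinite-dimensional $L^p$ space with $p<\infty$ has $p_E=\min\{p,2\}$. By the Maurey--Pisier theorem \cite{MP}, if $\dim E=\infty$, then every finite-dimensional subspace of $L^{p_E}([0,1])$ embeds into $E$ with distortion arbitrarily close to $1$.

\subsection*{The Rate Functional}

For $p\in[1,2]$ define $r\in[2,\infty]$ by $1/r=1/p-1/2$. Let $\mathcal T_{n,p}$ be the set of nonnegative sequences $(t_j)_{j>n}$ with
\[
\|(t_j)_{j>k}\|_{\ell^r}\le\sqrt{c_k}\qquad\text{for all }k\ge n.
\]
For a positive sequence $x=(x_j)$ with $\sum_jx_j=\infty$ put
\[
R_{n,p}(x):=\sup_{t\in\mathcal T_{n,p}}\big\|(\sqrt{x_j}\,t_j)_{j>n}\big\|_{\ell^p},
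\qquad R_{n,p}:=R_{n,p}((d_j)),\qquad R_n:=R_{n,1}.
\]
Since $R_{n,p}\le R_{0,p}\le R_{n,p}+\sum_{j\le n}\sqrt{c_0d_j}$, finiteness does not depend on $n$. Clearly $R_{n,2}(x)^2=\sum_{j>n}x_jc_{j-1}$. For $p<2$, Lemma \ref{lem:minorant} gives
\begin{equation}\label{eq:formula}
R_{n,p}(x)^p=\int_0^\infty|\varphi'(y)|^{p/r}\,\mathrm dy,
\end{equation}
where $\varphi$ is the greatest convex minorant of the polygon with vertices $(x_{n+1}+\dots+x_k,\,c_k^{r/2})$, $k\ge n$. If $(c_{j-1}^{r/2}-c_j^{r/2})/x_j$ is nonincreasing, the polygon is convex, and
\begin{equation}\label{eq:convex}
R_{n,p}(x)^p=\sum_{j>n}x_j^{p/2}\big(c_{j-1}^{r/2}-c_j^{r/2}\big)^{p/r}.
\end{equation}
For $p=1$ and $x=(d_j)$ this reads $R_n=\sum_{j>n}\sqrt{d_j(c_{j-1}-c_j)}$.

\section{Main Results}\label{sec:results}

We use two assumptions. The first is the setting of \cite[Theorem 3.1]{WSH} without its summability conditions. It implies the second for every $n$.

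\begin{assN}
$X$ is Gaussian, $\emptyset=\Lambda_0\subseteq\Lambda_1\subseteq\cdots$ with $\#(\Lambda_j\setminus\Lambda_{j-1})\le d_j$, and \eqref{eq:cov} holds for all $k\ge0$.
\end{assN}

\begin{assA}
$X\in L^2(\mu,E)$, and for all $k\ge n$ we have $\#(\Lambda_k\setminus\Lambda_n)\le D_k$ and \eqref{eq:cov}.
\end{assA}

We start with the general bound.

\begin{theorem}\label{thm:main}
Under Assumption A$_n$ we have
\begin{equation}\label{eq:second}
\E\|X-\Xn\|_E^2\le R_n^2.
\end{equation}
If in addition $X$ is Gaussian, then for all $\tau\ge0$
\begin{equation}\label{eq:tail}
\mu\Big(\|X-\Xn\|_E\le R_n+\sqrt{2c_n\tau}\Big)\ge1-\tfrac12\e^{-\tau}.
\end{equation}
\end{theorem}

By Lemma \ref{lem:compare}, we have $c_n\le R_n^2$, and $R_n^2$ is at most the product of the two sums in \eqref{eq:WSH} for every choice of weights. Using \eqref{eq:tail} with $(\tau-\ln2)_+$ in place of $\tau$ gives confidence $1-\e^{-\tau}$ with a radius of at most $2\sqrt{\max\{1,\tau\}}\,R_n$. Thus Theorem \ref{thm:main} strictly improves \eqref{eq:WSH} for all $n$, $\tau$, and $(a_j)$.

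For nested designs we can describe the worst case completely. Let $\chi=(\chi_j)_{j\ge1}$ be independent, with $\chi_j$ having the $\chi^2$ distribution with $d_j$ degrees of freedom, and set
\[
M_n:=R_{n,1}(\chi).
\]
By \eqref{eq:formula}, $M_n$ is the integral of $\sqrt{|\varphi'|}$, where $\varphi$ is the greatest convex minorant of the random points $(\chi_{n+1}+\dots+\chi_k,\,c_k)$, $k\ge n$.

\begin{theorem}\label{thm:law}
\begin{enumerate}
\item[(i)] Under Assumption N, the sequence $\chi$ can be realized on an extension of $\Omega$ in such a way that, almost surely,
\begin{equation}\label{eq:path}
\|X-\Xn\|_E\le M_n\qquad\text{for all }n\ge0.
\end{equation}
\item[(ii)] Let $R_0<\infty$. Then $R_n\to0$, and there are an $X$ in $C([0,1])$ and designs of point evaluations that satisfy Assumption N and give equality in \eqref{eq:path} for all $n$. For the same designs, there is a non-Gaussian $X$ with the same covariance such that $\|X-\Xn\|_\infty=R_n$ almost surely for all $n$.
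\item[(iii)] Let $R_0=\infty$. For every null sequence $(\varepsilon_n)$ there are an $X$ in $C([0,1])$ and designs of point evaluations that satisfy Assumption N and $\E\|X-\Xn\|_\infty\ge\varepsilon_n$ for all $n$.
\end{enumerate}
\end{theorem}

Hence Assumption N implies a rate if and only if $R_0<\infty$. In that case the smallest valid confidence radius, for each $n$ and each confidence level, is the corresponding quantile of $M_n$. Moreover, equality can occur in \eqref{eq:second}.

The next theorem takes the geometry of $E$ into account.

\begin{theorem}\label{thm:Lp}
Let $X$ be Gaussian and let Assumption A$_n$ hold.
\begin{enumerate}
\item[(i)] If $E$ is a closed subspace of some $L^p(\nu)$ with $1\le p<\infty$, then
\[
\big(\E\|X-\Xn\|_E^p\big)^{1/p}\le
\begin{cases}R_{n,p}&\text{if }p\le2,\\ R_{n,2}+\sqrt{(p-2)c_n}&\text{if }p\ge2.\end{cases}
\]
\item[(ii)] If $E$ has type $p\in[1,2]$, then $(\E\|X-\Xn\|_E^p)^{1/p}\le8\,T_p\,R_{n,p}$.
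\end{enumerate}
In both cases the right-hand side may replace $R_n$ in \eqref{eq:tail}.
\end{theorem}

To state the matching lower bound, let $\err_n(E)$ be the supremum of $\E\|X-\Xn\|_E$ over all $E$-valued $X$ and all designs that satisfy Assumption N.

\begin{theorem}\label{thm:lower}
Let $\dim E=\infty$ and $p=p_E$. Then, for all $n\ge0$,
\begin{equation}\label{eq:lower}
\err_n(E)\ge\max\Big\{\sqrt{2/\pi},\ \big(1-(c_n/R_{n,p}^2)^{1/4}\big)^2\Big\}\,R_{n,p}.
\end{equation}
Suppose further that $R_{0,p}<\infty$, and that $c_{j+1}/c_j\to1$ or $d_j\to\infty$. If $p_E=1$, or if $E=L^q(\nu)$ with $1\le q<\infty$, then
\[
\err_n(E)\sim R_{n,p}.
\]
In the case $p=1$ we also have $M_n/R_n\to1$ in probability.
\end{theorem}

The last statement shows that the coefficient of $R_n$ in \eqref{eq:tail} is optimal. The factor $\sqrt2$ is optimal as $\tau\to\infty$, because $M_n\ge\sqrt{c_n\chi_{n+1}}$. For every infinite-dimensional $E$ that has type $p_E$, the two preceding theorems determine $\err_n(E)$ up to a factor depending only on $E$.

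For polynomial decay we obtain the following constants.

\begin{corollary}\label{cor:poly}
Let $c_j=C(j+1)^{-\alpha}$ and $d_j\le C_d(j+1)^\beta$, where $\beta\ge0$ and $\gamma:=\alpha-\beta-1>0$. Put $\kappa_2:=\gamma^{-1/2}$ and
\[
\kappa_p:=\Big(\frac{\alpha p}{2-p}\Big)^{1/p-1/2}\Big(\frac2{p\gamma}\Big)^{1/p}\qquad(1\le p<2),
\]
so that $\kappa_1=2\sqrt\alpha/\gamma$. Then, for $n\ge1$,
\begin{equation}\label{eq:poly}
R_{n,p}\le\kappa_p\sqrt{CC_d}\,(1+1/n)^{\beta/2}\,n^{-\gamma/2}.
\end{equation}
Under Assumption N we have almost surely
\[
\limsup_{n\to\infty}n^{\gamma/2}\|X-\Xn\|_E\le\kappa_1\sqrt{CC_d},
\]
and $\kappa_{\min\{p,2\}}$ may replace $\kappa_1$ if $E\subseteq L^p(\nu)$, $p<\infty$. If $d_j\sim C_dj^\beta$, then the two sides of \eqref{eq:poly} are asymptotically equal, and the Gaussian process of Theorem \ref{thm:law}(ii) satisfies $n^{\gamma/2}\|X-\Xn\|_\infty\to\kappa_1\sqrt{CC_d}$ almost surely.
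\end{corollary}

The spaces in which the universal constant is attained can be characterized.

\begin{theorem}\label{thm:rigid}
Let $d_j=1$ and $c_j=C(j+1)^{-\alpha}$ with $\alpha>1$. Then $\err_n(E)/R_n\to1$ if $p_E=1$, and $\limsup_n\err_n(E)/R_n<1$ if $p_E>1$.
\end{theorem}

Our last result treats one functional per step without any regularity of $(c_j)$, and then exponential decay. Let $C_B=1.10649\ldots$ be the smallest constant in Copson's inequality
\begin{equation}\label{eq:copson}
\sum_{j\ge1}t_j\le C_B\sum_{k\ge1}\Big(\frac1k\sum_{j\ge k}t_j^2\Big)^{1/2}\qquad(t_j\ge0).
\end{equation}
It was determined by de Bruijn \cite{deBruijn}, see also \cite{JU}.

\begin{corollary}\label{cor:single}
Let $d_j=1$. Then $R_n\le C_B\sum_{k\ge1}\sqrt{c_{n+k-1}/k}$. If $c_j=C_1\e^{-C_2j^{1/\alpha}}$ with $C_1,C_2>0$, then
\[
R_n=\sqrt{c_n\coth(C_2/4)}\quad(\alpha=1),\qquad
R_n\sim2\sqrt{\alpha/C_2}\;n^{\frac{\alpha-1}{2\alpha}}\sqrt{c_n}\quad(\alpha>1).
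\]
\end{corollary}

\begin{remark}
Since $M_n/R_n\to1$ in probability, two explicit constants in the August 2025 version of \cite{WSH} need correction. At $\tau=1$, the radius in its Corollary 3.4 is asymptotic to $\sqrt{5/\alpha}\,R_n$, which is too small for $\alpha>5$. For $\alpha>1$, the radius in its Corollary 3.5 is asymptotic to $\sqrt{121/20}\,(C_2/2)^{\alpha-1}R_n$, which is too small when $C_2$ is small. The rates and the bound \eqref{eq:WSH} are not affected.
\end{remark}

\begin{remark}
For Gaussian $X$ and designs that are not nested, we prove the moment and tail bounds above, but we do not know whether the error is stochastically dominated by $M_n$.
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Critical Decay}

Let $d_j=1$ and $c_j=(j+2)^{-1}(\ln(j+2))^{-b}$ with $b>0$. All positive powers of this sequence are convex. By \eqref{eq:convex} and the mean value theorem, $R_{n,p}$ is finite exactly for $b>2/p$, and then
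\[
R_{n,p}\sim(r/2)^{1/r}\,(bp/2-1)^{-1/p}\,(\ln n)^{1/p-b/2}.
\]
This also holds for $p=2$, with the first factor read as $1$. Thus \eqref{eq:WSH} requires $b>2$ and gives at best the order $(\ln n)^{1-b/2}$. For $b\le2$ no rate holds in $C([0,1])$. In $L^p$ with $2\le p<\infty$, however, the worst-case error is asymptotic to $(b-1)^{-1/2}(\ln n)^{(1-b)/2}$ for every $b>1$.

\subsection{Designs That Are Not Nested}

Suppose that a separate design with $\#\Lambda_k\le k$ is chosen for each budget $k$, and that \eqref{eq:cov} holds with $c_k=C(k+1)^{-\alpha}$, $\alpha>1$. Then Assumption A$_n$ holds with $d_{n+1}=n+1$ and $d_j=1$ otherwise. The convex minorant joins $(0,c_n)$ to the vertex $(k,c_k)$ that maximizes $(c_n-c_k)/k$, and follows the polygon from there. This index satisfies $k\sim(\alpha+1)^{1/\alpha}n$, so
\[
R_n=\sqrt{k(c_n-c_k)}+\sum_{j>k}\sqrt{c_{j-1}-c_j}
\sim\frac{\sqrt{C\alpha}}{\alpha-1}\,(\alpha+1)^{\frac{\alpha+1}{2\alpha}}\,n^{\frac{1-\alpha}2}.
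\]
The examples that prove \eqref{eq:lower} make no observations in the first $n$ steps, so they satisfy $\#\Lambda_k\le k$. Hence this constant is optimal whenever $p_E=1$. Giving up nestedness therefore costs, asymptotically, exactly the factor $\frac12(\alpha+1)^{(\alpha+1)/(2\alpha)}$ in the worst case.

\subsection{A Stationary Process}

Let $\alpha>1$, $s_j:=j^{-(\alpha+1)/2}$, and let $g_j,g_j'$ be independent standard normal variables. The process
\[
X(t):=\sum_{j\ge1}s_j\big(g_j\cos(2\pi4^{j-1}t)+g_j'\sin(2\pi4^{j-1}t)\big),\qquad t\in[0,1],
\]
is continuous and stationary. Observe it at $0$, and then at $4^{-j}$ and $2\cdot4^{-j}$ for $j=1,2,\dots$. At these two points, $X(t)-X(0)$ equals $s_j(g_j'-g_j)$ and $-2s_jg_j$, respectively, plus terms of index less than $j$. The first $2m+1$ observations thus determine $g_j,g_j'$ for all $j\le m$, and \eqref{eq:cov} holds with $c_n=O(n^{-\alpha})$.

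Now let $\Lambda_n$ be any design of $n$ functionals. The error has its Fourier spectrum in $\{\pm4^{j-1}\}$, and its cosine coefficients are $s_jQ_ng_j$. As in the classical proof of Sidon's theorem, we integrate it against the Riesz products $\prod_{j\le2n}(1\pm\cos(2\pi4^{j-1}t))$, which are probability densities. This gives $\|X-\Xn\|_\infty\ge\frac12\sum_{j\le2n}s_j|Q_ng_j|$. Since $\|Q_ng_j\|_{L^2}\le1$ and $\dim V_n\le n$, we obtain
\[
\E\|X-\Xn\|_\infty\ge\frac{s_{2n}}{\sqrt{2\pi}}\sum_{j\le2n}\|Q_ng_j\|_{L^2}^2\ge\frac{n\,s_{2n}}{\sqrt{2\pi}}.
\]
So the order $n^{(1-\alpha)/2}$ occurs for stationary kriging, and the bound of \cite{WTW} fails without its spectral hypothesis.

\subsection{The Best Constant in Pietsch's Inequality}

Let $T:E_1\to E_2$ be an operator between real Banach spaces. Its Weyl number $x_k(T)$ is the supremum, over contractions $A:\ell^2\to E_1$, of the distance from $TA$ to the operators of rank less than $k$. Its $2$-summing norm $\pi_2(T)$ is the supremum of $(\sum_i\|TAe_i\|^2)^{1/2}$ over all $N$ and all contractions $A:\R^N\to E_1$, where $(e_i)$ is the standard basis. We claim that
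\[
\pi_2(T)\le C_B\sum_{k\ge1}x_k(T)/\sqrt k
\]
and that $C_B$ is optimal. With a larger constant, the inequality is due to Pietsch \cite{Pietsch}.

Assume that the sum is finite. Apply Lemma \ref{lem:trace} below to $v=TA$, with $n=0$, $d_j=1$, $\sqrt{c_k}=x_{k+1}(T)+\varepsilon2^{-k}$, and $\xi$ uniformly distributed on $\{\pm\sqrt Ne_i\}$. The subspaces $F_k$ required there are the kernels of nearly best approximations of rank at most $k$. Corollary \ref{cor:single} and $\varepsilon\to0$ give the inequality.

For optimality, let $T:\ell^2\to\ell^1$ be diagonal with entries $t_j\ge0$. Then $x_k(T)^2\le\sum_{j\ge k}t_j^2$. The matrix $A$ whose columns are the vectors $2^{-m/2}\epsilon$, $\epsilon\in\{\pm1\}^m$, is a contraction, and it shows $\pi_2(T)\ge\sum_{j\le m}t_j$. So every valid constant is also valid in \eqref{eq:copson}.

\section{Proofs of main results}\label{sec:proofs}

We first prove the upper bounds for operators on $\R^N$. Next we describe the expansion associated with nested designs and a family of diagonal examples. The results of Section \ref{sec:results} are then deduced from these.

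Fix $n$. Several proofs group the steps into \emph{stages} on which $c_k$ is nearly constant. Given $\theta\in(0,1)$, put $k_0:=n$ and
\[
k_{m+1}:=\min\{k>k_m:c_k\le\theta c_{k_m}\},\quad J_m:=\{k_m+1,\dots,k_{m+1}\},\quad\tilde d_m:=\sum_{j\in J_m}d_j.
\]
By construction,
\begin{equation}\label{eq:stages}
c_{k_{m+l}}\le\theta^lc_{k_m},\qquad\text{and}\qquad c_k>\theta c_{k_m}\ \text{ for }k_m\le k<k_{m+1}.
\end{equation}

\subsection*{Trace Estimates}

We call a linear map $v:\R^N\to E$ \emph{admissible} if for each $k\ge n$ there is a subspace $F_k\subseteq\R^N$ of codimension at most $D_k$ such that $\|vx\|\le\sqrt{c_k}\,|x|$ for $x\in F_k$. We write $P_k$ for the orthogonal projection onto $F_k$, and $g$ for a standard normal vector in $\R^N$. Singular values and eigenvalues are listed in decreasing order and continued by zeros.

\begin{lemma}\label{lem:group}
Let $1\le p<2$, and let $s_i\ge0$ satisfy $\sum_{i>D_k}s_i^r\le c_k^{r/2}$ for all $k\ge n$. Then $\sum_{i\ge1}s_i^p\le R_{n,p}^p$.
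\end{lemma}

\begin{proof}
Let $t_j$ be the $\ell^r$-norm of $(s_i)_{D_{j-1}<i\le D_j}$. Then $t\in\mathcal T_{n,p}$. By H\"older's inequality, the $\ell^p$-norm of the same block is at most $\sqrt{d_j}\,t_j$.
\end{proof}

The next lemma is the main step. Its proof is a form of the trace duality used for summing norms.

\begin{lemma}\label{lem:trace}
Let $v$ be admissible, and let $\xi$ be a random vector in $\R^N$ whose coordinates are orthonormal in $L^2(\mu)$. Then $\E\|v\xi\|^2\le R_n^2$.
\end{lemma}

\begin{proof}
We may assume $\rho:=(\E\|v\xi\|^2)^{1/2}>0$. The set $K:=v'(B_{E'})\subset\R^N$ is compact, and $\|vx\|=\max_{y\in K}\langle x,y\rangle$. Admissibility gives $|P_ky|^2\le c_k$ for all $y\in K$. Let $y(x)$ be a Borel choice of maximizer, for instance the lexicographically smallest one, and define
\[
\eta:=\rho^{-1}\|v\xi\|\,y(\xi),\qquad W:=\E\,\eta\,\xi^{\mathsf T}.
\]
Then $\tr W=\E\langle\eta,\xi\rangle=\rho$. Bessel's inequality, applied to each coordinate of $P_k\eta$, bounds the Hilbert--Schmidt norm of $P_kW$:
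\[
\|P_kW\|_{\mathrm{HS}}^2=\sum_{i=1}^N|\E(\xi_iP_k\eta)|^2\le\E|P_k\eta|^2\le c_k.
\]
The matrix $W-P_kW$ has rank at most $D_k$. By the Eckart--Young theorem, the singular values $s_i$ of $W$ therefore satisfy $\sum_{i>D_k}s_i^2\le c_k$ for every $k\ge n$. Lemma \ref{lem:group} with $p=1$ gives $\rho=\tr W\le\sum_is_i\le R_n$.
\end{proof}

\begin{lemma}\label{lem:Lp}
Let $v:\R^N\to L^p(\nu)$ be admissible and $\rho:=(\E\|vg\|^p)^{1/p}$. Then $\rho\le R_{n,p}$ for $1\le p<2$, and $\rho\le R_{n,2}+\sqrt{(p-2)c_n}$ for $2\le p<\infty$.
\end{lemma}

\begin{proof}
Assume $\rho>0$. Write $vx=\langle x,\phi(\cdot)\rangle$ with $\phi\in L^p(\nu,\R^N)$, and put $m_p:=\E|g_1|^p$. For every symmetric matrix $B$, Fubini's theorem gives
\begin{equation}\label{eq:fubini}
\E\|vBg\|^p=m_p\int|B\phi|^p\,\mathrm d\nu.
\end{equation}
Consider the positive semidefinite matrices
\[
W:=m_p\int_{\{\phi\ne0\}}|\phi|^{p-2}\phi\,\phi^{\mathsf T}\,\mathrm d\nu,\qquad W_k:=P_kWP_k.
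\]
The eigenvalues $\lambda_i$ of $W$ sum to $\rho^p$. By Cauchy's interlacing theorem, the $i$-th eigenvalue of $W_k$ is at least $\lambda_{i+D_k}$.

\emph{The case $p<2$.} Let $B$ be positive semidefinite with range in $F_k$. For a unit vector $z$, Jensen's inequality gives $\langle B^pz,z\rangle\le\langle B^2z,z\rangle^{p/2}=|Bz|^p$. Taking $z=\phi/|\phi|$ and using \eqref{eq:fubini}, we find
\[
\tr(B^pW)\le\E\|vBg\|^p\le c_k^{p/2}\,\E|Bg|^p\le(c_k\tr B^2)^{p/2}.
\]
Choose $B:=W_k^{1/(2-p)}$. Since $r/p=2/(2-p)$, both $\tr(B^pW)$ and $\tr B^2$ equal $\tr W_k^{r/p}$. Hence $(\tr W_k^{r/p})^{p/r}\le c_k^{p/2}$, and interlacing yields
\[
\sum_{i>D_k}\lambda_i^{r/p}\le c_k^{r/2}.
\]
Lemma \ref{lem:group} with $s_i=\lambda_i^{1/p}$ gives $\rho\le R_{n,p}$.

\emph{The case $p\ge2$.} Let $P$ be an orthogonal projection of rank $l\ge1$ with range in $F_k$. The moment recursion of the $\chi^2$ distribution and Jensen's inequality give
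\[
\E|Pg|^p=(l+p-2)\,\E|Pg|^{p-2}\le(l+p-2)\,(\E|Pg|^p)^{1-2/p},
\]
so $(\E|Pg|^p)^{2/p}\le l+p-2$. By H\"older's inequality and \eqref{eq:fubini},
\[
\tr(PW)=m_p\int|\phi|^{p-2}|P\phi|^2\,\mathrm d\nu\le\rho^{p-2}(\E\|vPg\|^p)^{2/p}\le\rho^{p-2}c_k(l+p-2).
\]
For arbitrary $l\ge1$, let $P$ project onto the leading $\min\{l,\dim F_k\}$ eigenvectors of $W_k$ in $F_k$. Since $\lambda_{i+D_k}=0$ for $i>\dim F_k$, interlacing gives
\[
\sum_{i=D_k+1}^{D_k+l}\lambda_i\le\rho^{p-2}c_k(l+p-2).
\]
We apply this with $k=k_m$ and $l=\tilde d_m$, sum over the stages, and use \eqref{eq:stages}:
\[
\rho^2\le\sum_{m\ge0}c_{k_m}(\tilde d_m+p-2)\le\frac{R_{n,2}^2}{\theta}+\frac{(p-2)c_n}{1-\theta}.
\]
The infimum over $\theta\in(0,1)$ is $(R_{n,2}+\sqrt{(p-2)c_n})^2$.
\end{proof}

Under a type assumption, the usual dyadic decomposition gives the following.

\begin{lemma}\label{lem:type}
If $E$ has type $p$ and $v$ is admissible, then $(\E\|vg\|^p)^{1/p}\le8T_pR_{n,p}$.
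\end{lemma}

\begin{proof}
Take $\theta=1/4$ and $H_m:=F_{k_0}\cap\dots\cap F_{k_m}$. These spaces decrease from $H_0=\R^N$ and eventually equal a space on which $v$ vanishes. The layer $H_m\ominus H_{m+1}$ lies in $F_{k_m}$ and has dimension at most $D_{k_{m+1}}=\sum_{l\le m}\tilde d_l$. The projections of $g$ onto the layers are independent, so
\[
\E\|vg\|^p\le T_p^p\sum_m(c_{k_m}D_{k_{m+1}})^{p/2}
\le T_p^p\sum_l\tilde d_l^{\,p/2}\sum_{m\ge l}c_{k_m}^{p/2}
\le2T_p^p\sum_l(\tilde d_lc_{k_l})^{p/2}.
\]
Put $t_j:=\frac14\sqrt{c_{k_m}}\,(d_j/\tilde d_m)^{1/r}$ for $j\in J_m$. For $k_m\le k<k_{m+1}$, \eqref{eq:stages} gives
\[
\|(t_j)_{j>k}\|_{\ell^r}\le\tfrac14\sum_{l\ge m}\sqrt{c_{k_l}}\le\tfrac12\sqrt{c_{k_m}}\le\sqrt{c_k}.
\]
Thus $t\in\mathcal T_{n,p}$, and $R_{n,p}^p\ge\sum_jd_j^{p/2}t_j^p=4^{-p}\sum_l(\tilde d_lc_{k_l})^{p/2}$.
\end{proof}

\subsection*{Nested Designs and Diagonal Examples}

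The following expansion is also the starting point of \cite{WSH}.

\begin{lemma}\label{lem:expansion}
Under Assumption N there are linear maps $u_j:\R^{d_j}\to E$ and, on an extension of $\Omega$, independent standard normal vectors $\zeta_j\in\R^{d_j}$ such that, for all $n$,
\[
X-\Xn=\sum_{j>n}u_j\zeta_j\quad\text{a.s.},\qquad(|u_j'e'|)_{j>n}\in\mathcal T_{n,1}\quad\text{for all }e'\in B_{E'}.
\]
\end{lemma}

\begin{proof}
For $e'\in B_{E'}$ we have $\|Q_ku'e'\|^2\le c_k\to0$. Hence $G$ is the orthogonal sum of the spaces $V_j\ominus V_{j-1}$, whose dimensions are at most $d_j$. Let the coordinates of $\zeta_j$ be an ONB of $V_j\ominus V_{j-1}$, completed by new independent standard normal variables if necessary. The column of $u_j$ belonging to a basis element $\xi$ is $u\xi$, and the other columns are zero. The series representation of $X$ gives the first claim. The second follows from $\sum_{j>k}|u_j'e'|^2=\|Q_ku'e'\|^2\le c_k$.
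\end{proof}

\begin{lemma}\label{lem:diagonal}
Let $\dim E=\infty$ and $p=p_E$. Let $n=k_0<\dots<k_L$ be arbitrary integers and $\tilde d_m:=D_{k_{m+1}}-D_{k_m}$. Suppose that $w_0,\dots,w_{L-1}\ge0$ satisfy $\|(w_l)_{l\ge m}\|_{\ell^r}^2\le c_{k_{m+1}-1}$ for all $m<L$. Then
\[
\err_n(E)\ge\big\|(w_m\,\E|\zeta_m|)_{m<L}\big\|_{\ell^p},
\]
where the $\zeta_m$ are independent standard normal vectors in $\R^{\tilde d_m}$.
\end{lemma}

\begin{proof}
Let $E_0$ be the $\ell^p$-sum of the Euclidean spaces $\R^{\tilde d_m}$, and let $Y:=(w_m\zeta_m)_{m<L}$. We observe nothing in the first $n$ steps, and we observe the coordinates of block $m$ in steps $k_m+1,\dots,k_{m+1}$. For $k_m\le k<k_{m+1}$ all blocks $l<m$ are known, so H\"older's inequality gives $\|uQ_k\|\le\|(w_l)_{l\ge m}\|_{\ell^r}\le\sqrt{c_k}$. For $k<n$ the bound follows from $c_n\le c_k$, and for $k\ge k_L$ the error vanishes. Thus Assumption N holds in $E_0$. Moreover, $Y^{[n]}=0$, and $\E\|Y\|\ge\|(w_m\E|\zeta_m|)\|_{\ell^p}$ by Jensen's inequality.

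The space $E_0$ embeds isometrically into $L^p([0,1])$, by means of Gaussian variables on disjoint intervals. By the Maurey--Pisier theorem, for each $\delta\in(0,1)$ there is a linear map $\iota:E_0\to E$ with $(1-\delta)\|z\|\le\|\iota z\|\le\|z\|$. Take $X:=\iota Y$, and extend the coordinate functionals from $\iota E_0$ to $E$ by the Hahn--Banach theorem. Assumption N is preserved, and $\delta\to0$ gives the claim.
\end{proof}

\subsection*{Proofs of the Theorems and Corollaries}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:Lp}]
Put $Z:=X-\Xn$ and let $(\xi_i)$ be an ONB of $V_n^\perp$. For finite $N\le\dim V_n^\perp$ define
\[
vx:=\sum_{i\le N}x_i\,u\xi_i,\qquad Z_N:=v(\xi_1,\dots,\xi_N).
\]
Let $F_k$ consist of those $x$ for which $\sum_ix_i\xi_i$ is orthogonal to $u'(\Lambda_k\setminus\Lambda_n)$. Its codimension is at most $D_k$. For $x\in F_k$ we have $\sum_ix_i\xi_i\in V_k^\perp$, so \eqref{eq:cov} shows that $v$ is admissible.

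If $V_n^\perp$ is finite-dimensional, then $Z=Z_N$ for the largest $N$, and the moment bounds are Lemmas \ref{lem:trace}--\ref{lem:type}. Otherwise $e'(Z_N)\to Q_nu'e'=e'(Z)$ in $L^2(\mu)$ for every $e'$. Let $(e_l')\subset B_{E'}$ be a norming sequence. By Lemma \ref{lem:trace},
\[
\E\max_{l\le L}e_l'(Z)^2=\lim_{N\to\infty}\E\max_{l\le L}e_l'(Z_N)^2\le R_n^2,
\]
and monotone convergence gives \eqref{eq:second}. For Gaussian $X$ we have $Z_N\to Z$ in $L^p(\mu,E)$, so Lemmas \ref{lem:Lp} and \ref{lem:type} give the moment bounds of Theorem \ref{thm:Lp}. All tail bounds follow from \eqref{eq:conc}, since $\|\cov(Z)\|\le c_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:law}]
(i) In Lemma \ref{lem:expansion} put $\chi_j:=|\zeta_j|^2$. On the event where the series representations hold, we have for all $n$ and all $e'\in B_{E'}$
\[
e'(X-\Xn)=\sum_{j>n}\langle\zeta_j,u_j'e'\rangle\le\sum_{j>n}\sqrt{\chi_j}\,|u_j'e'|\le M_n.
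\]

(ii) In the Hilbert sum of the spaces $\R^{d_j}$, consider
\[
K:=\{h=(h_j)_{j\ge1}:(|h_j|)_{j\ge1}\in\mathcal T_{0,1}\}.
\]
This set is closed, convex, and bounded. It is compact because $c_k\to0$. Let $\zeta_j\in\R^{d_j}$ be random vectors whose coordinates are jointly independent, and are either all standard normal or all uniform signs. Define
\[
Y(h):=\sum_{j\ge1}\langle\zeta_j,h_j\rangle,\qquad h\in K.
\]
Take $(\sigma_j)$ from Lemma \ref{lem:minorant} with $n=0$, $p=1$, and $x=(d_j)$. The Cauchy--Schwarz inequality and \eqref{eq:dual} give
\[
\sup_{h\in K}\Big(\sum_{j>n}|\zeta_j|\,|h_j|\Big)^2\le R_0\sum_{j>n}\sqrt{\sigma_j}\,|\zeta_j|^2.
\]
Since $\sum_j\sqrt{\sigma_j}\,d_j=R_0<\infty$, the series for $Y$ converges in $C(K)$, almost surely and in mean square.

In step $j$ we evaluate $Y$ at the $d_j$ standard unit vectors of block $j$, multiplied by $\sqrt{c_{j-1}}$. These points lie in $K$, and the values are the coordinates of $\sqrt{c_{j-1}}\,\zeta_j$. Thus $Y^{[k]}(h)=\sum_{j\le k}\langle\zeta_j,h_j\rangle$ and $\|uQ_k\|^2=\sup_{h\in K}\sum_{j>k}|h_j|^2\le c_k$. Every sequence in $\mathcal T_{n,1}$, preceded by $n$ zeros, lies in $\mathcal T_{0,1}$. Choosing $h_j$ parallel to $\zeta_j$, we conclude that
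\[
\|Y-Y^{[n]}\|_{C(K)}=\sup_{t\in\mathcal T_{n,1}}\sum_{j>n}|\zeta_j|\,t_j.
\]
This equals $M_n$ for normal coordinates and $R_n$ for signs. In particular, $R_n\to0$.

Finally, there is a continuous surjection $\psi:[0,1]\to K$: map the Cantor set onto $K$ and extend affinely across the gaps. The map $f\mapsto f\circ\psi$ is a linear isometry of $C(K)$ into $C([0,1])$, and every point value of $Y$ is a point value of $Y\circ\psi$. So $X:=Y\circ\psi$ has the required properties.

(iii) We may assume that $(\varepsilon_n)$ is positive and nonincreasing. Lemma \ref{lem:minorant} provides $t^*\in\mathcal T_{0,1}$ with $\sum_j\sqrt{d_j}\,t_j^*=\infty$. Hence there are disjoint finite sets $I_m\subset\{j:j>m\}$ and numbers $b_m\in[0,1]$, $m\ge0$, with
\[
b_m\sum_{j\in I_m}\sqrt{2d_j/\pi}\;t_j^*=\varepsilon_m-\varepsilon_{m+1}.
\]
Put $t_j:=b_mt_j^*$ on $I_m$ and $t_j:=0$ elsewhere. Repeat the Gaussian construction of (ii) on the compact convex set $\{h:|h_j|\le t_j\text{ for all }j\}\subseteq K$, now evaluating at $t_j$ times the unit vectors. The series converges because $\sum_j\sqrt{d_j}\,t_j<\infty$. Assumption N holds, and the error equals $\sum_{j>n}t_j|\zeta_j|$. Comparing the Euclidean norm with the $\ell^1$-norm gives $\E|\zeta_j|\ge\sqrt{2d_j/\pi}$. The expected error is therefore at least $\sum_{m\ge n}(\varepsilon_m-\varepsilon_{m+1})=\varepsilon_n$.
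\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $t\in\mathcal T_{n,p}$ be finitely supported and put $S:=\|(\sqrt{d_j}\,t_j)\|_{\ell^p}$. The supremum of such $S$ is $R_{n,p}$. Lemma \ref{lem:diagonal} with $k_m=n+m$ and $w_m=t_{n+m+1}$ gives $\err_n(E)\ge\sqrt{2/\pi}\,S$. This proves the first bound in \eqref{eq:lower} and settles the case $R_{n,p}=\infty$.

For the second bound, let $\varepsilon\in(0,1)$ and use the stages for $\theta=(1-\varepsilon)^2$. Put $\tilde t_m:=\|(t_j)_{j\in J_m}\|_{\ell^r}$ and $w_m:=(1-\varepsilon)\tilde t_m$. By \eqref{eq:stages}, the hypothesis of Lemma \ref{lem:diagonal} holds, and
\[
\sum_m\tilde t_m\le\sum_m\sqrt{c_{k_m}}\le\sqrt{c_n}/\varepsilon.
\]
H\"older's inequality on each stage gives $\|(\tilde d_m^{1/2}\tilde t_m)\|_{\ell^p}\ge S$. The Gaussian Poincar\'e inequality gives $\operatorname{Var}|\zeta_m|\le1$, and hence $\E|\zeta_m|\ge\tilde d_m^{1/2}-1$. By the triangle inequality in $\ell^p$,
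\[
\err_n(E)\ge(1-\varepsilon)\big(S-\sqrt{c_n}/\varepsilon\big).
\]
Let $S\to R_{n,p}$ and take $\varepsilon=(c_n/R_{n,p}^2)^{1/4}$. This number is at most $1$ by Lemma \ref{lem:compare}, and if it equals $1$ there is nothing to prove. We obtain \eqref{eq:lower}.

Under the further assumptions, Lemma \ref{lem:compare} gives $c_n/R_{n,p}^2\to0$. So \eqref{eq:lower} asymptotically matches Theorem \ref{thm:main} or Theorem \ref{thm:Lp}(i). For $p=1$, Theorems \ref{thm:main} and \ref{thm:law} give $\err_n(E)\le\E M_n\le R_n$, so $\E M_n\sim R_n$. By Theorem \ref{thm:law}(ii), the inequalities \eqref{eq:conc} apply to $M_n$ with $c=c_n$. Hence $M_n/R_n\to1$ in probability.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:poly}]
Put $x_j:=C_d(j+1)^\beta$. The functional $R_{n,p}(\cdot)$ is monotone and homogeneous of degree $1/2$. So $R_{n,p}\le R_{n,p}(x)$, with asymptotic equality if $d_j\sim x_j$. For $p<2$, formula \eqref{eq:convex} applies to $x$. For $j>n$ we have
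\[
c_{j-1}^{r/2}-c_j^{r/2}\le C^{r/2}\,\frac{\alpha r}2\,j^{-\alpha r/2-1},\qquad x_j\le C_d(1+1/n)^\beta j^\beta.
\]
The resulting power of $j$ in \eqref{eq:convex} is $-1-p\gamma/2$, and $\sum_{j>n}j^{-1-p\gamma/2}\le\frac2{p\gamma}n^{-p\gamma/2}$. This proves \eqref{eq:poly}, and all three estimates are asymptotic equalities as $n\to\infty$. For $p=2$, the last two estimates apply directly to $\sum_{j>n}x_jc_{j-1}$.

Since $\sqrt{c_n\ln n}=o(n^{-\gamma/2})$, the almost sure upper bounds follow from the tail bounds with $\tau=2\ln n$ and the Borel--Cantelli lemma. For the extremal process, we also use $\E M_n\sim R_n$ and the second inequality in \eqref{eq:conc}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rigid}]
If $p_E=1$, then $\dim E=\infty$ and Theorem \ref{thm:lower} applies. Now let $E$ have type $p>1$, let $n\ge1$, and let Assumption N hold. Lemma \ref{lem:expansion} gives $X-\Xn=\sum_{j>n}\zeta_jz_j$ with scalar $\zeta_j$ and $z_j\in E$.

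Put $s_j:=\sqrt{c_{j-1}-c_j}$. Since $(c_j)$ is convex, $R_n=\sum_{j>n}s_j$, and \eqref{eq:dual} gives $\sum_{j>n}e'(z_j)^2/s_j\le R_n$ for all $e'\in B_{E'}$. For a finitely supported sequence $b_j\in[0,1]$ we have
\[
(1-b_j)\,\zeta_j\,e'(z_j)\le\tfrac12(1-b_j)s_j\zeta_j^2+\tfrac12e'(z_j)^2/s_j.
\]
Summing, maximizing over $e'$, and taking expectations yields
\begin{equation}\label{eq:damped}
\E\Big\|\sum_{j>n}(1-b_j)\zeta_jz_j\Big\|\le R_n-\frac12\sum_{j>n}b_js_j.
\end{equation}
For $l\ge0$ let $I_l:=\{j:2^ln<j\le2^{l+1}n\}$, $S_l:=\sum_{j\in I_l}s_j$, and $Y_l:=\sum_{j\in I_l}\zeta_jz_j$. Up to factors depending only on $C$ and $\alpha$, we have $S_l\asymp(2^ln)^{(1-\alpha)/2}$ and $R_n\asymp n^{(1-\alpha)/2}$. Hence
\[
\E\|Y_l\|^2\le2^ln\,c_{2^ln}\le A^2S_l^2
\]
with $A=A(C,\alpha)$. Fix an integer $L\ge1$ with $AT_pL^{1/p}\le L/4$, and put $\delta:=\min_{l<L}S_l$. Take $b_j:=\delta/S_l$ on $I_l$ for $l<L$, and $b_j:=0$ elsewhere. By \eqref{eq:damped} and the type inequality,
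\[
\E\|X-\Xn\|\le R_n-\frac{\delta L}2+\delta\,\E\Big\|\sum_{l<L}\frac{Y_l}{S_l}\Big\|\le R_n-\frac{\delta L}4.
\]
The ratio $\delta/R_n$ has a positive lower bound that depends on neither $n$ nor $X$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:single}]
The first assertion is \eqref{eq:copson} applied to $(t_{n+j})_{j\ge1}$ for $t\in\mathcal T_{n,1}$. The function $f(y):=C_1\e^{-C_2y^{1/\alpha}}$ is convex for $\alpha\ge1$, so $R_n=\sum_{j>n}\sqrt{f(j-1)-f(j)}$. For $\alpha=1$ this is a geometric series with sum
\[
\frac{\sqrt{c_n(1-\e^{-C_2})}}{1-\e^{-C_2/2}}=\sqrt{c_n\coth(C_2/4)}.
\]
For $\alpha>1$ we have $f'(y+1)/f'(y)\to1$, and thus $R_n\sim\int_n^\infty\sqrt{-f'}$. Write $-f'=f/w$ with $w(y):=\alpha y^{1-1/\alpha}/C_2$. Then $(2\sqrt{wf})'=-(1-w')\sqrt{-f'}$ and $w'\to0$. Therefore $R_n\sim2\sqrt{w(n)c_n}$.
\end{proof}

\appendix
\section{Appendix}\label{sec:appendix}

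The first lemma solves the optimization problem that defines $R_{n,p}(x)$. The use of the convex minorant is familiar from isotonic regression \cite{BBBB}, and the summation by parts is that of \cite[Lemma 5.1]{WSH}.

\begin{lemma}\label{lem:minorant}
Let $1\le p<2$, let $x_j>0$ with $\sum_jx_j=\infty$, and put $y_k:=x_{n+1}+\dots+x_k$. Let $\varphi$ be the greatest convex minorant of the polygon with vertices $(y_k,c_k^{r/2})$, $k\ge n$, and let $-\sigma_j$ be its slope on $[y_{j-1},y_j]$. Then $\sigma_j>0$ and
\[
R_{n,p}(x)^p=S:=\sum_{j>n}x_j\sigma_j^{p/r}\in(0,\infty].
\]
The supremum is attained at $t_j^*:=(x_j\sigma_j)^{1/r}$. Moreover,
\begin{equation}\label{eq:dual}
\sum_{j>n}\sigma_j^{-p/2}\,t_j^r\le S\qquad\text{for all }t\in\mathcal T_{n,p}.
\end{equation}
\end{lemma}

\begin{proof}
By maximality, $\varphi$ is affine on each $[y_{j-1},y_j]$, and $\varphi(y_k)=c_k^{r/2}$ whenever $k=n$ or $\sigma_{k+1}<\sigma_k$. For each $k>n$, the function $c_k^{r/2}(1-y/y_k)_+$ is a convex minorant, so $\varphi>0$. Since also $\varphi(y)\to0$, the $\sigma_j$ are positive and nonincreasing, and
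\[
\sum_{j>k}x_j\sigma_j=\varphi(y_k)\le c_k^{r/2}.
\]
Thus $t^*\in\mathcal T_{n,p}$. As $p/2+p/r=1$, we have $\sum_jx_j^{p/2}(t_j^*)^p=S$.

Put $a_n:=0$ and $a_j:=\sigma_j^{-p/2}$ for $j>n$. The increments $a_{k+1}-a_k$ are nonnegative, and they vanish unless $\varphi(y_k)=c_k^{r/2}$. For $t\in\mathcal T_{n,p}$, Tonelli's theorem therefore gives
\[
\sum_{j>n}a_jt_j^r=\sum_{k\ge n}(a_{k+1}-a_k)\sum_{j>k}t_j^r
\le\sum_{k\ge n}(a_{k+1}-a_k)\varphi(y_k)=\sum_{j>n}a_jx_j\sigma_j=S.
\]
This is \eqref{eq:dual}. Finally, by H\"older's inequality,
\[
\sum_{j>n}x_j^{p/2}t_j^p=\sum_{j>n}\big(x_j\sigma_j^{p/r}\big)^{p/2}\big(a_jt_j^r\big)^{p/r}\le S.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:compare}
For every positive nondecreasing sequence $(a_j)_{j>n}$,
\[
R_n^2\le\Big(\sum_{j>n}a_j(c_{j-1}-c_j)\Big)\Big(\sum_{j>n}\frac{d_j}{a_j}\Big).
\]
For $p\in[1,2]$ and $k>n$ we have $R_{n,p}^2\ge D_kc_{k-1}$. In particular, $R_{n,p}^2\ge c_n$, and $c_n/R_{n,p}^2\to0$ if $d_j\to\infty$ or $c_{j+1}/c_j\to1$.
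\end{lemma}

\begin{proof}
Put $a_n:=0$. For $t\in\mathcal T_{n,1}$, Tonelli's theorem gives
\[
\sum_{j>n}a_jt_j^2\le\sum_{k\ge n}(a_{k+1}-a_k)c_k=\sum_{j>n}a_j(c_{j-1}-c_j),
\]
and the first claim follows from the Cauchy--Schwarz inequality. For the second, take $t_j:=\sqrt{c_{k-1}}\,(d_j/D_k)^{1/r}$ for $n<j\le k$ and $t_j:=0$ for $j>k$. For the limit, use $k=n+1$ if $d_j\to\infty$. If $c_{j+1}/c_j\to1$, use $k=n+L$ with $L$ fixed but arbitrarily large.
\end{proof}

\end{document}
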